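\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dopt}{\delta_{\mathrm{OPT}}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Non-adaptive Composition of Heterogeneous\\ Bounded Range, Pure, and Gaussian Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private (DP) analytics combines exponential mechanisms, which have bounded range (BR), with Laplace and Gaussian noise. Cesar and Rogers found the optimal privacy loss of a batch of $k$ BR and pure DP mechanisms that all share one privacy parameter. They left open the case of different parameters and the inclusion of Gaussian noise. We treat both. Our main result is a deterministic algorithm that takes any $k$ BR, approximate DP, and Gaussian DP parameters, and computes the optimal $\delta$ at a global parameter $\eps_g$ to within any $\eta>0$. It runs in time $O(k)+\exp(\mathrm{poly}(\eps_g+\ln(1/\eta)))$, which is linear in the number of mechanisms and quasi-polynomial in $1/\eta$. The optimal $\delta$ is the maximum of a non-concave function with one variable for each BR mechanism. We show that, near the maximizer, a slight perturbation of this function is concave once polylogarithmically many linear forms are fixed. We also give an exact formula with one variable for each \emph{distinct} BR parameter, and we reduce the cost of the Cesar--Rogers bound from $O(k^3)$ to $O(k^2)$.
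\end{abstract}

\section{Introduction}

A system that answers many queries under differential privacy (DP) \cite{DMNS} must bound the privacy loss of all its answers together. Any slack in that bound is paid for with extra noise or fewer queries. For general DP mechanisms the best bound is understood. Kairouz, Oh, and Viswanath \cite{KOV} gave a formula for equal privacy parameters. Murtagh and Vadhan \cite{MV} showed that with different parameters the optimum is \#P-hard to compute exactly, but can be approximated to any accuracy in polynomial time.

Exponential mechanisms \cite{MT} compose better than general DP mechanisms because they have \emph{bounded range} (BR) \cite{DR}. Dong, Durfee, and Rogers \cite{DDR} found the optimal bound for a batch of BR mechanisms with one common parameter. In practice, selection is usually followed by measurement: a top-$k$ query first finds items and then reports noisy counts. Cesar and Rogers \cite{CR} therefore extended the optimal bound to a batch that mixes $\eps$-BR and $\eps$-DP mechanisms. Their theorem needs the same $\eps$ throughout and does not allow Gaussian noise. They list both restrictions as directions for future work.

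Without these restrictions, two kinds of results are available. The first is the exact expression of \cite{DDR}, a supremum over one real variable per mechanism of a sum with exponentially many terms. The rounding technique of \cite{MV} evaluates the sum, but it does not find the supremum, and a grid search is exponential in the number of mechanisms. The second kind consists of efficient upper bounds, based on moment generating functions \cite{DDR,CR} or on a dominating pair. The most recent is due to Ganev et al.\ \cite{Ganev}, who derive the tight dominating pair for one BR mechanism and compose it numerically with other mechanisms. These bounds also cover adaptively chosen BR mechanisms, but they are not optimal for a batch. For example, the privacy loss of the dominating pair in \cite{Ganev} has variance $(1+o(1))\eps^2/3$ for small $\eps$, while the privacy loss of an $\eps$-BR mechanism has variance at most $\eps^2/4$.

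Our first contribution is an exact formula for heterogeneous BR mechanisms composed with arbitrary DP and Gaussian DP mechanisms. It has one variable for each distinct BR parameter. It contains the theorem of \cite{CR}, and in their setting it can be evaluated in time $O(k^2)$ rather than $O(k^3)$; see Section~\ref{sec:exact}. This part is a short extension of the arguments in \cite{DDR,CR}.

Our main contribution handles any number of distinct parameters. Theorem~\ref{thm:main} computes the optimal $\delta$ for $k$ mechanisms to within $\eta$, along with a nearly worst case instance, in time
\[
O(k)+\exp\Big(\big(2+\eps_g+\ln(1/\eta)\big)^{O(1)}\Big).
\]
No assumption is made on the individual parameters. An efficient exact algorithm is not to be expected, since the problem contains the \#P-hard problem of \cite{MV}. The dependence on $\eta$ matters, because $\eta$ has to be smaller than $\delta$, and $\delta$ is itself very small. To our knowledge this is the first algorithm for the problem that is polynomial in $k$ and subexponential in $1/\eta$. It is not polynomial in $1/\eta$, and its exponents are too large for practical use.

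The difficulty is that the objective is not concave. Its shape depends on how $\eps_g$ sits relative to the subset sums of the privacy parameters. We show in Section~\ref{sec:scale} that, among mechanisms of comparable size, these arithmetic effects are confined to a small subspace that depends only on the parameters. We show in Section~\ref{sec:main} that mechanisms of different sizes interact too weakly to spoil concavity in the remaining directions. The algorithm then searches the small subspace and solves a concave problem at each point.

Several of our tools are borrowed. Transforms of the privacy loss and exponential tilting are used for privacy accounting in \cite{ZDW,Saddle}. Estimate \eqref{eq:esseen} is the standard Fourier argument for Littlewood--Offord inequalities \cite{Halasz}. Searching a top eigenspace exhaustively is the subspace enumeration method; see \cite{ABS}. Quasi-polynomial schemes for optimizing over Bernoulli sums are known through moment matching \cite{De}. Those rely on the summands having a common support, whereas here every summand has its own spacing.

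\section{Preliminaries}\label{sec:prelim}

We write $x\sim x'$ for neighboring datasets, $[y]_+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[\cite{DMNS,DR}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in S]\le e^{\eps}\Pr[M(x')\in S]+\delta$ for all $x\sim x'$ and all events $S$. It is $\eps$-BR if, for all $x\sim x'$, the log-likelihood ratio of $M(x)$ to $M(x')$ takes its values in an interval of length $\eps$.
\end{definition}

A \emph{pair} $\sA=(P,Q)$ consists of two distributions on one space. Its privacy loss is $\ell_\sA=\ln\frac{dP}{dQ}(Y)\in(-\infty,\infty]$ with $Y\sim P$. Its \emph{profile} is
\[
\delta_\sA(x)=\sup_S\{P(S)-e^xQ(S)\}=\E\big[1-e^{x-\ell_\sA}\big]_+,\qquad x\in\R .
\]
Profiles take values in $[0,1]$ and are non-increasing and $1$-Lipschitz. Losses add under products, so with the convention $\delta_\sC(-\infty)=1$ we have
\begin{equation}\label{eq:product}
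\delta_{\sA\otimes\sC}(x)=\E\,\delta_\sC(x-\ell_\sA).
\end{equation}
Hence a uniform bound $\delta_\sC\le\delta_{\sC'}+c$ is preserved when both pairs are multiplied by $\sA$. Also, $\delta_{\sA\otimes\sC}\ge\delta_\sC$.

\begin{definition}[Generalized Randomized Response \cite{DDR}]
For $t\in[0,\eps]$, the pair $\RR_{\eps,t}$ has two outcomes. The \emph{high} outcome has probability $q_{\eps,t}=\frac{1-e^{t-\eps}}{1-e^{-\eps}}$ under $P$ and $p_{\eps,t}=e^{-t}q_{\eps,t}$ under $Q$. It has loss $t$, and the \emph{low} outcome has loss $t-\eps$.
\end{definition}

\begin{lemma}[\cite{DDR}]\label{lem:grr}
As a mechanism on one bit, $\RR_{\eps,t}$ is $\eps$-BR. If $M$ is $\eps$-BR and $x\sim x'$, then $(M(x),M(x'))$ is a post-processing of $\RR_{\eps,t}$ for some $t\in[0,\eps]$.
\end{lemma}

It will be convenient to center the parameters. We put $a=\eps/2$ and $u=t-\eps/2\in[-a,a]$, and write $\sB(a,u)=\RR_{2a,a+u}$. This pair has loss $u\pm a$, and the high outcome has probability $q(u)=(1-e^{u-a})/(1-e^{-2a})$.

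Let $\sA$ be a pair whose profile is unchanged when $P$ and $Q$ are swapped. We write $\mathcal M(\sA)$ for the class of mechanisms with $\delta_{(M(x),M(x'))}\le\delta_\sA$ for all $x\sim x'$. There are two main examples.
\begin{itemize}
\item The $(\eps,\delta)$-DP mechanisms form $\mathcal M(\sA)$, where $\sA$ is the product of $\sB(\eps,0)$ and a pair whose loss is $\infty$ with probability $\delta$ and $0$ otherwise \cite{KOV}.
\item The $\mu$-Gaussian DP ($\mu$-GDP) mechanisms form $\mathcal M(\sG_{\mu^2})$, where $\sG_V=(N(\sqrt V,1),N(0,1))$ \cite{DRS}. This class includes the Gaussian mechanism whose ratio of sensitivity to standard deviation is $\mu$. The loss of $\sG_V$ is $N(V/2,V)$, and its profile
\[
\Gamma_V(x)=\Phi\big(\sqrt V/2-x/\sqrt V\big)-e^x\,\Phi\big(-\sqrt V/2-x/\sqrt V\big)
\]
is non-decreasing in $V$.
\end{itemize}

\begin{definition}[Optimal Privacy Parameter]\label{def:opt}
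There are $k=n+m$ slots. The first $n$ hold $\eps_1$-BR, \dots, $\eps_n$-BR mechanisms, which are fixed in advance together with their neighboring inputs. The others carry classes $\mathcal M(\sA_1),\dots,\mathcal M(\sA_m)$. An analyst uses each slot once, in an order that may depend on earlier outcomes. In the last $m$ slots, the mechanism and the neighboring inputs may also depend on earlier outcomes. A hidden bit decides which neighbor is used throughout. We define $\dopt(\eps_g)$ to be the least $\delta$ for which the view of every such analyst is $(\eps_g,\delta)$-DP in the hidden bit.
\end{definition}

Throughout, $\sA=\sA_1\otimes\cdots\otimes\sA_m$ and $\eps_g\ge 0$. The result that we extend is the following.

\begin{theorem}[Cesar and Rogers \cite{CR}]\label{thm:CR}
Suppose that $n$ mechanisms are $\eps$-BR and $m$ are $\eps$-DP, in any predetermined order. Let $t_r$ be the point of $[0,\eps]$ closest to $\frac{\eps_g+(r+1-m)\eps}{n+1}$, and let $\bar q=q_{2\eps,\eps}$. For $\eps_g>0$, the optimal $\delta$ is
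\[
\max_{0\le r\le k+m}\ \sum_{i=0}^n\sum_{j=0}^m\binom ni\binom mj\bar q^{\,m-j}(1-\bar q)^j q_{\eps,t_r}^{\,n-i}(1-q_{\eps,t_r})^i\big[1-e^{\eps_g-\eps(m-2j-i)-nt_r}\big]_+ .
\]
\end{theorem}

As in \cite{MV,CR}, running times count arithmetic operations. We also count an evaluation of an elementary function or of $\Phi$ as one operation.

\section{Optimal Non-adaptive Composition Bounds}\label{sec:exact}

We first write $\dopt$ as a finite dimensional maximum. Put $a_i=\eps_i/2$, and for $u\in\prod_i[-a_i,a_i]$ define
\[
F(u)=\delta_{\sB(a_1,u_1)\otimes\cdots\otimes\sB(a_n,u_n)\otimes\sA}(\eps_g).
\]
Changing $u_i$ shifts the $i$th loss and changes its two probabilities. Since $|q'|\le 1+1/(2a)$, we have
\begin{equation}\label{eq:lip}
|F(u)-F(u')|\le\sum_i\Big(2+\frac1{2a_i}\Big)|u_i-u_i'|.
\end{equation}

The next lemma is the usual reduction \cite{KOV,DDR}. The fact that an adaptive order costs nothing also follows from concurrent composition theorems \cite{Lyu,VZ}.

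\begin{lemma}\label{lem:reduce}
$\dopt(\eps_g)=\max_uF(u)$.
\end{lemma}
\begin{proof}
Running the pairs themselves shows that $\dopt(\eps_g)\ge F(u)$. For the converse, fix the analyst's coins. By Lemma~\ref{lem:grr}, each slot has a fixed pair, either $\sB(a_i,u_i)$ or $\sA_l$, whose profile dominates that of anything run in the slot. We claim that the profile of the view is at most the profile of the product of these pairs, and we induct on the number of slots. Let $\sC$ be the pair actually run first, and let $\sC'$ be the product of the fixed pairs of the other slots. Given the first outcome, the rest of the view has profile at most $\delta_{\sC'}$. The whole view therefore has profile at most $\E\,\delta_{\sC'}(x-\ell_\sC)=\delta_{\sC\otimes\sC'}(x)$. By \eqref{eq:product}, we may replace $\sC$ with the fixed pair of its slot. The same argument applies with the two values of the hidden bit swapped.
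\end{proof}

The following is the averaging step of \cite[Lemma~5.4]{DDR}, stated for whole profiles.

\begin{lemma}\label{lem:avg}
If $\bar u=(u_1+u_2)/2$, then $\delta_{\sB(a,u_1)\otimes\sB(a,u_2)}\le\delta_{\sB(a,\bar u)\otimes\sB(a,\bar u)}$.
\end{lemma}
\begin{proof}
Both products have losses in $\{2\bar u+2a,\,2\bar u,\,2\bar u-2a\}$. Let $\pi_+$ and $\pi_-$ be the probabilities of the largest and smallest values. For fixed $\bar u$, each is a decreasing affine function of $e^{u_1}+e^{u_2}$, so each is largest when $u_1=u_2$. For $x\ge2\bar u$ the profile is $\pi_+[1-e^{x-2\bar u-2a}]_+$. For $x\le 2\bar u$ it is $1-e^x+\pi_-[e^{x-2\bar u+2a}-1]_+$, because $\E e^{-\ell}=1$.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose the BR parameters take the distinct values $\eps_1,\dots,\eps_d$ with multiplicities $n_1,\dots,n_d$. Then, for arbitrary $\sA_1,\dots,\sA_m$,
\[
\dopt(\eps_g)=\max_{t\in\prod_j[0,\eps_j]}\ \sum_{i_1,\dots,i_d}\ \prod_{j=1}^d\binom{n_j}{i_j}q_{\eps_j,t_j}^{\,n_j-i_j}(1-q_{\eps_j,t_j})^{i_j}\cdot\delta_\sA\Big(\eps_g-\sum_{j=1}^d(n_jt_j-i_j\eps_j)\Big).
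\]
\end{theorem}
\begin{proof}
Choose a maximizer of $F$ of least norm. By Lemma~\ref{lem:avg}, it has $u_i=u_{i'}$ whenever $a_i=a_{i'}$. Now expand $F$ using \eqref{eq:product}.
\end{proof}

For example, $n$ mechanisms that are $\eps$-BR and any Gaussian mechanisms with parameters $\mu_l$ are handled by a search over one variable, with $\delta_\sA=\Gamma_{\sum_l\mu_l^2}$. When the loss of $\sA$ lies on a suitable lattice, the search is finite.

\begin{corollary}\label{cor:lattice}
Suppose all BR parameters equal $\eps$ and the finite values of $\ell_\sA$ lie in $c+\eps\mathbb Z$. Then the maximum in Theorem~\ref{thm:exact} is attained at $t=0$ or at one of the at most $n+2$ points $t_r=\frac{\eps_g-c+(r+1)\eps}{n+1}$, $r\in\mathbb Z$, that lie in $[0,\eps]$. In the setting of Theorem~\ref{thm:CR}, it can be computed in time $O(m+n^2)$.
\end{corollary}
\begin{proof}
Write the log-likelihood ratio of $\sA$ as $c-\eps Z$, where $Z\in\mathbb Z\cup\{\pm\infty\}$. Let $X$ be the number of low outcomes among the $n$ BR mechanisms, and let $X'$ be the number among the first $n-1$. The objective is $\max_rF_r(t)$, where $F_r(t)=P(X+Z\le r)-e^{\eps_g}Q(X+Z\le r)$. We have $Q(X'+Z=r)=e^{r\eps-c-(n-1)t}P(X'+Z=r)$. Differentiating the binomial distributions therefore gives
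\[
F_r'(t)=\frac{n\,P(X'+Z=r)}{1-e^{-\eps}}\Big(e^{\eps_g-c+r\eps-nt}-e^{t-\eps}\Big).
\]
So $F_r$ is largest at the point of $[0,\eps]$ closest to $t_r$. At both endpoints the objective equals $\delta_\sA(\eps_g)$. In Theorem~\ref{thm:CR} we have $c=m\eps$ and $Z/2$ is binomial. The distribution functions of $Z$ under $P$ and $Q$ can be tabulated in time $O(m)$, after which each $F_r(t_r)$ costs $O(n)$.
\end{proof}

\section{Composition Bounds at a Single Scale}\label{sec:scale}

When there are many distinct parameters, Theorem~\ref{thm:exact} still leaves a search in high dimension. We prepare for that case by studying many BR mechanisms of comparable size. From now on we fix $\eta\in(0,1)$ and set
\[
L=\eps_g+\ln(1/\eta)+L_0,\qquad \nu=e^{-L^2/4},
\]
where $L_0$ is a sufficiently large absolute constant. The letters $C,c$ and the $O(\cdot)$ notation denote absolute constants that do not depend on $L_0$. In particular, $e^{O(L)}\nu<1$ for each of the finitely many factors $e^{O(L)}$ that occur below.

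\begin{definition}[Block]
A \emph{block of scale $a$} is a list $a_1,\dots,a_N\in[a,2a]$ with
\[
N\ge L^{20},\qquad a\ge e^{-5L},\qquad V:=\sum_ia_i^2\le10L .
\]
We write $\beta_u$ for the profile of $\bigotimes_i\sB(a_i,u_i)$, and $g$ for the density of $N(V/2,V)$.
\end{definition}

Our first lemma says that a block far from the center $u=0$ is dominated by the centered block, up to a negligible error. The allowed distance does not grow with $N$.

\begin{lemma}\label{lem:local}
If $\|u\|\ge L^2a$, then $\beta_u(x)\le\beta_0(x)+3L\nu$ for all $x\in\R$.
\end{lemma}

Near the center, one expects $\beta_u$ to behave like $\Gamma_{V-\|u\|^2}$, which has gradient close to $-g\,u$ and Hessian close to $-g\,I$ as a function of $u$. This can fail in some directions, for instance when most of the $a_i$ lie on a lattice. Our second lemma says that there are few such directions, and that they do not depend on $u$ or $x$. We write $\partial_v$ for the derivative in $u$ along $v$.

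\begin{lemma}\label{lem:subspace}
Given a block, one can compute in time $e^{O(L)}$ a subspace $U\subseteq\R^N$ of codimension $O(L^8)$, orthogonal to $(1,\dots,1)$, with the following property. If $\|u\|\le2L^2a$ and $|u_i|\le a_i/2$ for all $i$, then for every unit vector $v\in U$ and every $x\in\R$,
\begin{align*}
\big|\partial_v\beta_u(x)+\ip uv\,g(x)\big|&\le CL^{-4}a\,(g(x)+\nu),\\
\big|\partial_v^2\beta_u(x)+g(x)\big|&\le CL^{-4}(g(x)+\nu).
\end{align*}
\end{lemma}

These derivatives exist because $\sum_iv_i=0$. Moving along $v$ leaves the total loss of every outcome vector unchanged and alters only its probability, which is smooth in $u$. The errors in Lemma~\ref{lem:subspace} are relative to $g(x)$, so they survive averaging against the loss of any other mechanisms. Both lemmas are proved in Appendix~\ref{app:scale}.

\section{Optimal Heterogeneous Composition Bounds}\label{sec:main}

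In this section each of the last $m$ slots is specified as $(\eps_l',\delta_l')$-DP or as $\mu_l$-GDP. Merging factors, we may write $\sA$ as the product of the pairs $\sB(\eps_l',0)$, one Gaussian pair, and one pair whose loss is $0$ or $\infty$. We use the term \emph{two-point factor} for both the BR pairs $\sB(a_i,u_i)$ and the pairs $\sB(\eps_l',0)$. For the latter, $a_i=\eps_l'$ and $u_i$ is fixed at $0$.

\subsection{Reducing the Number of Mechanisms}

\begin{lemma}\label{lem:pre}
In time $O(k)$ one can either certify that $F(0)\ge1-\eta$, or produce a reduced instance by replacing some two-point factors with a Gaussian pair. In the reduced instance, the two-point factors satisfy
\begin{equation}\label{eq:reduced}
e^{-4L}\le a_i\le2L+2,\qquad \#\{i:a_i>1\}\le9L,\qquad\sum_{a_i\le1}a_i^2\le10L .
\end{equation}
The reduction changes $\dopt(\eps_g)$ by $O(e^{-L})$. It also changes $F(u)$ by $O(e^{-L})$ whenever $u$ vanishes on the replaced factors.
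\end{lemma}
\begin{proof}
The loss of $\sB(a,0)$ satisfies $\E e^{-\ell/2}=1/\cosh(a/2)$. Since $\min\{1,y\}\le\sqrt y$, we get $1-F(0)\le e^{\eps_g/2}/\prod_i\cosh(a_i/2)$. If $\sum_i\ln\cosh(a_i/2)>L$, this is at most $\eta$. Otherwise the three upper bounds in \eqref{eq:reduced} hold, because $\ln\cosh(a/2)\ge a/2-\ln2$ and $\ln\cosh(a/2)\ge\min\{a^2,1\}/9$.

Let $T=\{i:a_i<e^{-4L}\}$ and $V_T=\sum_{i\in T}a_i^2$. We claim that the profile of $\bigotimes_{i\in T}\sB(a_i,u_i)$ is uniformly within $O(e^{-L})$ of $\Gamma_{V_T-\|u_T\|^2}$. Since $\Gamma_V$ increases with $V$, the lemma then follows by replacing these factors with $\sG_{V_T}$.

We use Lindeberg's argument. Put $\mu=e^{-L}$. Multiplying a pair by $\sG_{\mu^2}$ changes its profile by at most $2\mu$, as profiles are $1$-Lipschitz. The function $\Gamma_{\mu^2}$ is a Gaussian smoothing of a $1$-Lipschitz function, so its first three derivatives are $O(\mu^{-2})$. The loss of $\sB(a,u)$ satisfies $|\ell|\le2a$, $(\ell-u)^2=a^2$, and $\E e^{-\ell}=1$. These give $\E\ell^2=a^2-u^2+O(a^3)$ and $\E\ell=(a^2-u^2)/2+O(a^3)$. By Taylor's theorem, replacing $\sB(a,u)$ with $\sG_{a^2-u^2}$ in the presence of $\sG_{\mu^2}$ costs $O(a^3/\mu^2)$. The total over $T$ is $O(Le^{-4L}e^{2L})=O(e^{-L})$.
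\end{proof}

We work with the reduced instance from here on. It has $O(Le^{8L})$ two-point factors. As in \cite{MV}, we can evaluate $F(u)$ to within $\zeta$ in time $\mathrm{poly}(e^L,1/\zeta)$: round each two-point loss to a fine grid, convolve, and average the profile of the remaining factors. The same holds for the conditional value $F_i^{\pm}(u)$ obtained by fixing the $i$th outcome to be high or low.

\subsection{Concavity Across Scales}

We add a small penalty, so that errors of size $\nu$ can be absorbed. Define
\[
\Psi(u)=F(u)-\tfrac\kappa2\|u\|^2,\qquad\kappa=e^{-2L}.
\]
By \eqref{eq:reduced} we have $\|u\|^2=O(L^3)$, so $0\le F-\Psi\le e^{-L}$.

Split the BR indices with $a_i\le1$ into the dyadic classes $\{i:2^{-j}<a_i\le2^{1-j}\}$. At most $7L$ classes are nonempty. Call a set $J$ of BR indices \emph{admissible} if $|J|\le L^{22}$, if $J$ contains every $i$ with $a_i>1$, and if the part of each class outside $J$ is empty or has at least $L^{20}$ elements. The nonempty parts are then blocks.

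For such a $J$, let $a^{(j)}$ be the scale of the $j$th block, $u^{(j)}$ the restriction of $u$ to it, $U_j$ its subspace from Lemma~\ref{lem:subspace}, and $\Pi_j$ the orthogonal projection onto $U_j$. Put $U=\bigoplus_jU_j$, whose vectors vanish on $J$. Let $K_J$ be the convex set of all $u\in\prod_i[-a_i,a_i]$ with
\[
|u_i|\le a_i/2\quad(i\notin J),\qquad\|u^{(j)}\|\le2L^2a^{(j)},\qquad\|\Pi_ju^{(j)}\|\le L^{-3}a^{(j)}\quad\text{for all }j .
\]

By \eqref{eq:product}, $F(u)=\E\,\beta^{(j)}_{u^{(j)}}(\eps_g-\ell^{(j)})$, where $\beta^{(j)}$ is the profile of block $j$ and $\ell^{(j)}$ is the total loss of everything outside it. Let $g_j$ be the Gaussian density of block $j$, with $g_j(-\infty)=0$, and put
\[
h_j=h_j(u)=\kappa+\E\,g_j(\eps_g-\ell^{(j)}).
\]
We average Lemma~\ref{lem:subspace} over $\ell^{(j)}$ and use $\nu\le\kappa$. Whenever $u^{(j)}$ meets the hypotheses of that lemma, every unit $v\in U_j$ satisfies
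\begin{equation}\label{eq:derivs}
\partial_v\Psi=-h_j\big(\ip{u^{(j)}}v+O(L^{-4}a^{(j)})\big),\qquad\partial_v^2\Psi=-h_j\big(1+O(L^{-4})\big).
\end{equation}

\begin{lemma}\label{lem:optimum}
Let $u^*$ maximize $\Psi$. There is an admissible $J$ such that $|u_i^*|\le a_i/4$ for all $i\notin J$, and such that $\|u^{*(j)}\|\le L^2a^{(j)}$ and $\|\Pi_ju^{*(j)}\|\le L^{-3}a^{(j)}$ for all $j$.
\end{lemma}
\begin{proof}
A class with at least $L^{20}$ elements is a block, say of scale $a$. Suppose $u^*$ had norm at least $L^2a$ on this class, and set these coordinates to zero. By Lemma~\ref{lem:local}, $F$ drops by at most $3L\nu$. The penalty drops by at least $\kappa L^4a^2/2>3L\nu$, which contradicts optimality. So the norm is less than $L^2a$, and at most $16L^4$ indices of the class have $|u_i^*|>a_i/4$.

Let $J$ contain these indices, all indices with $a_i>1$, and all classes with fewer than $L^{20}+16L^4$ elements. Then $|J|=O(L^{21})$, so $J$ is admissible and the first two bounds hold. The coordinates of $u^*$ outside $J$ are interior, so $\partial_v\Psi(u^*)=0$ for $v\in U_j$. Now \eqref{eq:derivs} gives $\|\Pi_ju^{*(j)}\|=O(L^{-4}a^{(j)})$, which proves the third bound.
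\end{proof}

The numbers $h_j$ can differ greatly from one block to another, and so can the scales. The next proof compensates for this by bounding each mixed derivative in two ways.

\begin{lemma}\label{lem:concave}
For every admissible $J$ and every $w$, the function $\Psi$ is concave on $K_J\cap(w+U)$.
\end{lemma}
\begin{proof}
The function $\Psi$ is smooth along $U$. Fix $u\in K_J$, two blocks $j\ne j'$ with scales $a,a'$, and unit vectors $v\in U_j$ and $v'\in U_{j'}$. Moving along $v'$ changes only the probabilities of the outcome vectors of block $j'$. Therefore
\[
\partial_{v'}\partial_v\Psi=\E\Big[Z\cdot\partial_v\beta^{(j)}_{u^{(j)}}(\eps_g-\ell^{(j)})\Big],\qquad Z=\sum_iv_i'Z_i,
\]
where $Z_i$ is the derivative in $u_i$ of the log-probability of the $i$th outcome. The $Z_i$ are independent and have mean zero. They are bounded by $C/a'$, since $|q'(u_i)|\le C/a'$ and $q(u_i)\in[1/5,4/5]$ on $K_J$. By Hoeffding's inequality, $|Z|\le CL/a'$ except with probability $2e^{-L^2/2}$.

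By Lemma~\ref{lem:subspace} and the last condition defining $K_J$, we have $|\partial_v\beta^{(j)}|\le2L^{-3}a\,(g_j+\nu)$. Both $|Z|$ and $g_j$ are always at most $e^{O(L)}$. Hence
\[
|\partial_{v'}\partial_v\Psi|\le CL^{-2}\frac a{a'}h_j+e^{O(L)}e^{-L^2/2}\le C'L^{-2}\frac a{a'}h_j,
\]
where we used $h_j\ge\kappa$ and $a/a'\ge e^{-5L}$. Exchanging the two blocks gives the bound $C'L^{-2}\frac{a'}ah_{j'}$ for the same quantity. The scales cancel in the geometric mean of the two bounds, so
\[
|\partial_{v'}\partial_v\Psi|\le C'L^{-2}\sqrt{h_jh_{j'}} .
\]
Write a vector of $U$ as $\sum_jy_jv_j$ with unit vectors $v_j\in U_j$. By \eqref{eq:derivs} and Cauchy--Schwarz, the second derivative of $\Psi$ along it is at most
\[
-\frac12\sum_jh_jy_j^2+C'L^{-2}\Big(\sum_j\sqrt{h_j}\,|y_j|\Big)^2\le\Big(-\frac12+\frac{7C'}L\Big)\sum_jh_jy_j^2\le0 .\qedhere
\]
\end{proof}

\subsection{Computing the Optimal Bound}

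We can now prove our main result.

\begin{theorem}\label{thm:main}
Consider $k$ slots as in Definition~\ref{def:opt}, each specified as $\eps_i$-BR, $(\eps_l',\delta_l')$-DP, or $\mu_l$-GDP, with arbitrary parameters. Given $\eps_g\ge0$ and $\eta\in(0,1)$, a deterministic algorithm returns a number $\hat\delta$ and a point $\hat u$ with
\[
\dopt(\eps_g)\le\hat\delta\le\dopt(\eps_g)+\eta\qquad\text{and}\qquad F(\hat u)\ge\dopt(\eps_g)-\eta .
\]
Its running time is $O(k)+\exp\big((2+\eps_g+\ln(1/\eta))^{O(1)}\big)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pre}. In its first case, return $\hat\delta=1$ and $\hat u=0$. Otherwise put $\zeta=e^{-20L}$, and run the following steps on the reduced instance for every admissible $J$.
\begin{enumerate}
\item Compute the subspaces $U_j$, and let $B=\{v\in U:\|v^{(j)}\|\le L^{-3}a^{(j)}\text{ for all }j\}$.
\item List all $w$ such that $w_i$ lies in a $\zeta$-net of $[-a_i,a_i]$ for each $i\in J$, and $w^{(j)}$ lies in a $\zeta$-net of the ball of radius $L^2a^{(j)}$ in $U_j^\perp$ for each $j$. Discard $w$ unless $|w_i|\le a_i/3$ for all $i\notin J$.
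\item For each remaining $w$, maximize $\Psi$ over $w+B$ to within $e^{-L}$.
\end{enumerate}
Evaluate $F$ to within $e^{-L}$ at all the points found. Return the best point, padded with zeros, and its value plus $Ce^{-L}$.

We first justify Step 3. The test in Step 2 ensures that $w+B\subseteq K_J$, so $\Psi$ is concave on $w+B$ by Lemma~\ref{lem:concave}. The set $B$ is a product of balls, so projection onto it is explicit. For $v\in U$ we have $\partial_vF=\sum_iv_i\,q'(u_i)(F_i^+-F_i^-)$. Thus the gradient along $U$ has norm $e^{O(L)}$, and it can be computed to any accuracy $e^{-O(L)}$ in time $e^{O(L)}$. We use projected gradient ascent \cite{Zink}. On a set of diameter $D$, with gradient estimates of norm at most $G$ and error at most $\zeta'$, the average of $T$ iterates is within $O(DG/\sqrt T)+D\zeta'$ of the maximum. So Step 3 takes time $e^{O(L)}$ for each $w$.

For correctness, take $u^*$ and $J$ from Lemma~\ref{lem:optimum}, and write $u^*=w^*+v^*$ with $v^*\in U$ and $w^*\perp U$. Then $v^*\in B$, $\|w^{*(j)}\|\le L^2a^{(j)}$, and $|w_i^*|\le(\frac14+L^{-3})a_i$ for $i\notin J$. Some listed $w$ is within $\zeta$ of $w^*$ in every coordinate, and it is not discarded. By \eqref{eq:lip} and \eqref{eq:reduced},
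\[
\Psi(w+v^*)\ge\Psi(u^*)-O(Le^{12L}\zeta)\ge\max F-2e^{-L}.
\]
Every point examined is feasible, so its value is at most $\max F$. Together with Lemmas~\ref{lem:reduce} and~\ref{lem:pre}, this gives both guarantees with error $O(e^{-L})$, which is at most $\eta$.

Finally, there are $\exp(O(L^{23}))$ admissible sets. For each of them, $U^\perp$ has dimension at most $L^{22}+O(L^9)$, so Step 2 lists $\exp(O(L^{23}))$ points. The total time is $O(k)+\exp(O(L^{23}))$.
\end{proof}

The lemmas on concavity use nothing about $\sA$. Hence the theorem holds for arbitrary classes $\mathcal M(\sA_l)$, provided the algorithm can query $\delta_\sA$ to accuracy $e^{-O(L)}$.

One can also fix $\delta_g$ and ask for the least global parameter $\eps_{\mathrm{OPT}}(\delta_g)$, as in \cite{MV}. Given $\gamma\in(0,1)$, take $\eta=\gamma\delta_g$ and let $\hat\eps$ be the first of $0,\gamma,2\gamma,\dots$ at which $\hat\delta\le\delta_g$. Theorem~\ref{thm:main} then gives
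\[
\eps_{\mathrm{OPT}}(\delta_g)\le\hat\eps\le\eps_{\mathrm{OPT}}\big((1-\gamma)\delta_g\big)+\gamma .
\]

\section{Conclusion}

We extended the optimal non-adaptive composition bound of \cite{CR} to different privacy parameters and to approximate and Gaussian DP mechanisms. The extension is an exact formula of low dimension when there are few distinct BR parameters. In general, it is an algorithm of arbitrary accuracy whose running time is linear in the number of mechanisms.

The main question that remains is whether the dependence on $1/\eta$ can be made polynomial, as it is for DP mechanisms alone. We also made no attempt to reduce the exponents. Finally, our results need the BR mechanisms to be fixed in advance, and they cover Gaussian DP but not the larger class of all concentrated DP mechanisms.

\appendix
\section{Omitted Proofs of Section~\ref{sec:scale}}\label{app:scale}

Fix a block. Then $Na^2\le V\le4Na^2$ and $N\le e^{O(L)}$. Put
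\[
\Theta=L/\sqrt V\ge4,\qquad\chi=\Theta a\le L/\sqrt N,
\]
and note that $a\le\chi$. Throughout, $s=\theta+\ii\xi$ with $|\theta|\le\Theta$. We write $\lambda=\lambda(s)=s^2-\frac14$ and $\omega=L^2+V\xi^2$. We will use
\begin{equation}\label{eq:basic}
V|s|^2\le\omega,\qquad V(1+|s|^2)\le2\omega,\qquad \xi^2\le|\lambda|\le2\omega/V .
\end{equation}

\subsection{Transforms of the Privacy Loss}

For a product $\sC$ of two-point and Gaussian pairs, let $M_\sC(s)=\E e^{(s-1/2)\ell_\sC}$. This function is entire, is multiplicative under products, and equals $1$ at $s=\pm\frac12$. For $\sG_V$ it is $e^{V\lambda/2}$. For $\sB(a_i,u_i)$ it is $e^{su_i}\phi_i$, where
\begin{align}
\phi_i=\phi_i(s,u_i)&=\frac{\sinh\frac{a_i-u_i}2}{\sinh a_i}\,e^{sa_i}+\frac{\sinh\frac{a_i+u_i}2}{\sinh a_i}\,e^{-sa_i}\label{eq:phi1}\\
&=\frac{\cosh(u_i/2)}{\cosh(a_i/2)}\cosh(sa_i)-\frac{\sinh(u_i/2)}{\sinh(a_i/2)}\sinh(sa_i).\label{eq:phi2}
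\end{align}
We write $M_u=\prod_ie^{su_i}\phi_i$ for the transform of the block. For a function $H$, define
\[
H^\vee(x)=\frac{e^{x/2}}{2\pi}\int_\R e^{-sx}H(s)\,d\xi,\qquad\|H\|_*=\sup_{|\theta|\le\Theta}\sqrt V\,e^{-V\lambda(\theta)/2}\int_\R|H(\theta+\ii\xi)|\,d\xi .
\]
For $\theta>\frac12$, the residue theorem gives $\frac1{2\pi}\int e^{sy}\lambda^{-1}d\xi=[2\sinh(y/2)]_+$. It follows that $\delta_\sC=(M_\sC/\lambda)^\vee$ on such lines. A Gaussian integral gives $g=(e^{V\lambda/2})^\vee$.

If $H$ is entire and $O(\xi^{-2})$ on the strip $|\theta|\le\Theta$, then $H^\vee$ does not depend on $\theta$. This applies to $(M_\sC-M_{\sC'})/\lambda$, because the numerator vanishes at $s=\pm\frac12$. It also applies to $\partial_vM_u/\lambda$ and $\partial_v^2M_u/\lambda$ when $\sum_iv_i=0$, since the factor $e^{s\sum_iu_i}$ is then constant along $v$. The last two functions invert to $\partial_v\beta_u$ and $\partial_v^2\beta_u$.

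\begin{lemma}\label{lem:invert}
For such an $H$, we have $|H^\vee(x)|\le\|H\|_*\,(g(x)+\nu)$ for all $x$.
\end{lemma}
\begin{proof}
For each $|\theta|\le\Theta$ we have $|H^\vee(x)|\le\|H\|_*\,\frac1{2\pi\sqrt V}\,e^{x/2-\theta x+V\lambda(\theta)/2}$. If $|x|\le L\sqrt V$, take $\theta=x/V$. The exponent becomes $-(x-V/2)^2/(2V)$. Otherwise take $\theta=\Theta\,\mathrm{sign}(x)$. The exponent is then at most $-\frac78L^2+\frac12L^2$, and $V^{-1/2}\le e^{5L}$.
\end{proof}

We call $\xi$ a \emph{low} frequency if $|\xi|\le c_0/a$ and a \emph{high} frequency otherwise. Here $c_0$ is a small absolute constant, chosen below. We bound the two contributions to $\|\cdot\|_*$ separately.

\paragraph{Low frequencies.}
If $c_0$ is small enough, then at low frequencies $\ln(e^{su_i}\phi_i)=\lambda\psi_i$, where for $|u_i|\le a_i$
\begin{equation}\label{eq:taylor}
\psi_i=(a_i^2-u_i^2)\Big(\frac12+\frac{su_i}3\Big)+\rho_i,\qquad\Big|\frac{\partial^j\rho_i}{\partial u_i^j}\Big|\le C(1+|s|^2)a^{4-j}\quad(j=0,1,2).
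\end{equation}
To see this, regard $e^{su_i}\phi_i$ as a function of $z=sa_i$, $\alpha=a_i$, and $y=u_i/a_i$. By \eqref{eq:phi2}, it is analytic and close to $1$ for complex $|y|\le2$ and small complex $z,\alpha$. It is even in $\alpha$ and equals $1$ when $z=\pm\alpha/2$. So its logarithm is $(z^2-\alpha^2/4)f(z,\alpha,y)$, with $f$ analytic and even in $\alpha$. At $\alpha=0$ the logarithm is
\[
zy+\ln(\cosh z-y\sinh z)=z^2(1-y^2)\Big(\frac12+\frac{zy}3\Big)+O(|z|^4).
\]
Hence $f=(1-y^2)(\frac12+\frac{zy}3)+O(|z|^2+|\alpha|^2)$ uniformly for $|y|\le\frac32$. Since $\psi_i=a_i^2f$, Cauchy's estimates in $y$ give \eqref{eq:taylor}. The constant $C$ does not grow when $c_0$ is decreased.

Put $\Delta=\|u\|/a\le2\sqrt N$. Summing \eqref{eq:taylor}, and using $\sum_i|u_i|\le\sqrt N\|u\|$ and \eqref{eq:basic}, we get
\begin{equation}\label{eq:low}
M_u=\exp\Big(\lambda\Big(\frac{V-\|u\|^2}2+T_u\Big)\Big),\qquad|T_u|\le Ca^2(\Delta\sqrt\omega+\omega).
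\end{equation}
At low frequencies $\omega/N\le5c_0^2$, so $|\lambda T_u|\le C\omega\sqrt{\omega/N}$. If $V\xi^2\le L^2$, this is $O(L^3/\sqrt N)$. Otherwise it is at most $Cc_0V\xi^2$. We now fix $c_0$ so small that $|\lambda T_u|\le1+V\xi^2/8$ in both cases.

If $0\le\tau\le L^2\sqrt Na^2$, then $|\lambda\tau|\le2L^2\omega/\sqrt N\le1+V\xi^2/8$ as well. For all $u$ and all such $\tau$, we conclude that
\begin{equation}\label{eq:W}
|e^{V\lambda/2}|\,e^{|\lambda T_u|+|\lambda\tau|}\le CW,\qquad\text{where }W=e^{V\lambda(\theta)/2-V\xi^2/4}.
\end{equation}
Note that $\|\omega^pW\|_*\le CL^{2p}$ for $0\le p\le3$.

\paragraph{High frequencies.}
Put $\sigma_i=|\sin(a_i\xi)|$ and $D=D(\xi)=\sum_i\sigma_i^2$. Suppose that $|u_i|\le a_i/2$ for all $i$ and that $\|u\|\le2L^2a$. At $s=\theta$, we have $\phi_i=1+O(\chi)$, and the first term of \eqref{eq:phi1} is a fraction $\pi_i\in[\frac15,\frac45]$ of the sum. Therefore
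\[
|\phi_i(s)|^2=\phi_i(\theta)^2\big(1-4\pi_i(1-\pi_i)\sigma_i^2\big)\le\phi_i(\theta)^2e^{-\sigma_i^2/2}.
\]
Also $M_u(\theta)\le Ce^{V\lambda(\theta)/2}$, by \eqref{eq:low} and \eqref{eq:W} with $\xi=0$ and $\tau=\|u\|^2$. So for every set $I$ of at most two indices,
\begin{equation}\label{eq:decay}
\Big|e^{s\sum_iu_i}\prod_{l\notin I}\phi_l\Big|\le Ce^{V\lambda(\theta)/2}e^{-D/4}.
\end{equation}

By the AM--GM inequality, $e^{-D/8}\le\frac1N\sum_ie^{-N\sigma_i^2/8}$. Each term $e^{-N\sigma_i^2/8}$ has integral at most $C/(a\sqrt N)$ over any interval of length $1/a$. Summing over such intervals gives
\begin{equation}\label{eq:esseen}
\sqrt V\int_{|\xi|>c_0/a}e^{-D/8}\,\frac{d\xi}{\xi^2}\le Ca^2 .
\end{equation}
Finally, the high frequencies contribute $O(e^{-cN})$ to $\|e^{V\lambda/2}\|_*$, because $V\xi^2\ge c_0^2N$ there.

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
The $u_i$ may be close to $\pm a_i$, in which case \eqref{eq:decay} is not available. We spend part of the lost variance $\|u\|^2$ on a Gaussian factor that supplies the decay instead. We have $\Delta\ge L^2$. Put
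\[
\tau=L^2\Delta a^2/2\le\min\big\{\|u\|^2/2,\ L^2\sqrt Na^2\big\},
\]
and let $\sC$ be the product of the block at $u$ with $\sG_{\|u\|^2-\tau}$. Then $\beta_u\le\delta_\sC$. Define
\[
H=\frac{M_0-M_\sC}\lambda-\frac\tau2e^{V\lambda/2},\qquad\text{so that}\qquad\beta_0-\delta_\sC=\frac\tau2\,g+H^\vee .
\]
It suffices to show that $\|H\|_*\le\tau/4$. Indeed, Lemma~\ref{lem:invert} then gives $\beta_0-\delta_\sC\ge-\tau\nu/4$, and $\tau\le10L$.

At low frequencies, \eqref{eq:low} gives
\[
H=\frac{e^{V\lambda/2}}\lambda\Big[(e^{\lambda T_0}-1)-e^{-\lambda\tau/2}(e^{\lambda T_u}-1)-\Big(e^{-\lambda\tau/2}-1+\frac{\lambda\tau}2\Big)\Big].
\]
We use $|e^y-1|\le|y|e^{|y|}$ and $|e^y-1-y|\le|y|^2e^{|y|}$, together with \eqref{eq:W}. This yields $|H|\le CW(|T_0|+|T_u|+|\lambda|\tau^2)$. The contribution to $\|H\|_*$ is at most
\[
C\big(a^2\Delta L+a^2L^2+L^2\tau^2/V\big)\le C\tau\big(L^{-1}+L^{-2}+L^4/\sqrt N\big)=O(\tau/L).
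\]

At high frequencies, $M_0/\lambda$ contributes $O(a^2)$ by \eqref{eq:decay} and \eqref{eq:esseen}. The term $\frac\tau2e^{V\lambda/2}$ contributes $O(\tau e^{-cN})$. For the remaining term, the Gaussian factor of $\sC$ has variance at least $L^4a^2/2$. Hence
\[
|M_\sC(s)|\le M_\sC(\theta)\,e^{-c_0^2L^4/4}\le Ce^{V\lambda(\theta)/2}e^{-c_0^2L^4/4},
\]
where the second step is \eqref{eq:low} and \eqref{eq:W} at $\xi=0$. So $M_\sC/\lambda$ contributes at most $Ca^2\sqrt Ne^{-cL^4}\le a^2$. Since $a^2\le2\tau/L^4$, we obtain $\|H\|_*=O(\tau/L)\le\tau/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:subspace}}
\begin{proof}
We first construct $U$. Let $b=b(\xi)\in\R^N$ have entries $b_i=\frac a{a_i}\sin(a_i\xi)\cos(a_i\xi)$. Define a measure on the high frequencies and a positive semidefinite matrix by
\[
d\varpi=\frac{\sqrt V}{a^2}\,e^{-D/4}\,\frac{d\xi}{\xi^2},\qquad S=\int\Big(bb^{\mathsf T}+(1+D)\,\mathrm{diag}(\sigma_i^2)\Big)\,d\varpi .
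\]
The integrand has trace at most $2D+D^2\le Ce^{D/8}$. By \eqref{eq:esseen}, the mass of $\varpi$ and the trace of $S$ are both $O(1)$. So only $O(L^8)$ eigenvalues of $S$ exceed $L^{-8}$. Let $U$ be the orthogonal complement of their eigenvectors, of $(1,\dots,1)$, and of $(a_1^2,\dots,a_N^2)$.

Apart from orthogonality to the last two vectors, we will use only that $v^{\mathsf T}Sv=O(L^{-8})$ for unit $v\in U$. It is therefore enough to compute $S$ and its top eigenspace approximately. Truncating the integral at $|\xi|=e^{O(L)}$ and taking a Riemann sum with step $e^{-O(L)}$ does this in time $e^{O(L)}$.

Now fix $u$ and $v$ as in the statement, and put
\[
H_1=\frac{\partial_vM_u}\lambda+\ip uv\,e^{V\lambda/2},\qquad H_2=\frac{\partial_v^2M_u}\lambda+e^{V\lambda/2}.
\]
By Lemma~\ref{lem:invert}, it suffices to show that $\|H_1\|_*=O(L^{-4}a)$ and $\|H_2\|_*=O(L^{-4})$.

\emph{Low frequencies.} Write $M_u=e^{\lambda\psi}$ with $\psi=\sum_i\psi_i$. We differentiate \eqref{eq:taylor}, and use $\sum_iv_ia_i^2=0$, $\|u\|\le2L^2a$, and \eqref{eq:basic}:
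\begin{align*}
\partial_v\psi&=-\ip uv+O\big(|s|\,\|u\|^2+(1+|s|^2)a^3\sqrt N\big)=-\ip uv+O\big(aL^4\omega/\sqrt N\big),\\
\partial_v^2\psi&=-1+O\big(|s|a+(1+|s|^2)a^2\big)=-1+O\big(\omega/\sqrt N\big).
\end{align*}
In particular, $|\lambda|\,|\partial_v\psi|^2=O(L^8\omega^3/N)$. By \eqref{eq:low} and \eqref{eq:W} with $\tau=\|u\|^2$, we have $|M_u|\le CW$ and $|M_u-e^{V\lambda/2}|\le CWL^4\omega^2/N$. Since
\[
\partial_vM_u/\lambda=M_u\,\partial_v\psi\qquad\text{and}\qquad\partial_v^2M_u/\lambda=M_u\big(\partial_v^2\psi+\lambda(\partial_v\psi)^2\big),
\]
both $|H_1|/a$ and $|H_2|$ are at most $CW(L^4\omega/\sqrt N+L^8\omega^3/N)$. The contribution to the norm is $O(L^6/\sqrt N+L^{14}/N)=O(L^{-4})$.

\emph{High frequencies.} The Gaussian terms contribute $O(L^2e^{-cN})$ to $\|H_1\|_*/a$ and to $\|H_2\|_*$, which is negligible. For the other terms, let primes denote derivatives in $u_i$. From \eqref{eq:phi2} we have $\phi_i''=\phi_i/4$, as well as
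\[
\phi_i=\cos(a_i\xi)+O(\sigma_i+\chi),\qquad a_i\phi_i'=-\sinh(sa_i)+O(a^2)=-a_i\theta\cos(a_i\xi)-\ii\sin(a_i\xi)+O(\chi^2).
\]
Put $c_i=-a\theta-\ii b_i$, so that $|c_i|\le\sigma_i+\chi$. The last display gives
\[
a\phi_i'=c_i\phi_i+r_i,\qquad|r_i|\le C(\sigma_i^2+\chi^2).
\]
Because $\sum_iv_i=0$, we have $\sum_iv_ic_i=-\ii\ip vb$. Write $\phi_{-I}=\prod_{l\notin I}\phi_l$, and let $\phi$ be the full product. The product rule gives
\begin{align*}
a\,\partial_v\phi&=-\ii\ip vb\,\phi+\sum_iv_ir_i\,\phi_{-\{i\}},\\
a^2\partial_v^2\phi&=\Big(\frac{a^2}4-\ip vb^2-\sum_iv_i^2c_i^2\Big)\phi-2\sum_iv_ir_i\big(\ii\ip vb+v_ic_i\big)\phi_{-\{i\}}+\sum_{i\ne j}v_iv_jr_ir_j\,\phi_{-\{i,j\}} .
\end{align*}
Define
\[
X=|\ip vb|+\sum_i|v_i|(\sigma_i^2+\chi^2),\qquad Y=\sum_iv_i^2\sigma_i^2+\chi^2 .
\]
The factor $e^{s\sum_iu_i}$ is constant along $v$, so \eqref{eq:decay} yields
\[
a|\partial_vM_u|\le Ce^{V\lambda(\theta)/2}e^{-D/4}X,\qquad a^2|\partial_v^2M_u|\le Ce^{V\lambda(\theta)/2}e^{-D/4}(X^2+Y).
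\]
Since $|\lambda|\ge\xi^2$, these terms contribute at most $Ca\int X\,d\varpi$ to $\|H_1\|_*$ and at most $C\int(X^2+Y)\,d\varpi$ to $\|H_2\|_*$. By Cauchy--Schwarz,
\[
X^2\le3\Big(\ip vb^2+D\sum_iv_i^2\sigma_i^2+N\chi^4\Big),
\]
and $N\chi^4+\chi^2\le2L^4/N\le L^{-8}$. Therefore
\[
\int(X^2+Y)\,d\varpi\le C\big(v^{\mathsf T}Sv+L^{-8}\big)=O(L^{-8}).
\]
As $\varpi$ has mass $O(1)$, it follows that $\int X\,d\varpi=O(L^{-4})$. This proves both bounds.
\end{proof}

\end{document}
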